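# The exact moment condition for the QMLE epidemic change-point test in clipped count autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diop and Kengne (2021a) test for an epidemic change in a count time series by comparing Poisson quasi-maximum likelihood estimators (QMLE) on three segments. They state a Brownian bridge null limit under a moment of order greater than four. We find the exact moment condition for conditional means that are linear in the parameter, depend on finitely many lags clipped at a level $r$, and avoid the values $1,\dots,r-1$. For $p\ge2$, the limit holds for all stationary ergodic solutions with a finite $p$-th moment and a nonsingular score covariance if and only if
$$p\ \ge\ \big(1-2^{-1/(\kappa+1)}\big)^{-1},$$
where $\kappa$ is a combinatorial depth of the model. The finite critical orders are $2,\ 2+\sqrt2,\ 4.847\ldots,\ 6.285\ldots$, and so on, and all of them occur. In particular, the stated limit theorem is false, and no fixed moment order repairs it. Below the critical order, we also find the exact trimming that restores the limit under polynomial mixing.

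## 1 Introduction

In the epidemic change-point problem (Levin and Kline (1985), Yao (1993)), a parameter leaves its value at an unknown time and later returns to it. Diop and Kengne (2021a), henceforth DK, study this problem for counts whose conditional mean is parametric and whose conditional distribution is unknown. Their statistic $\widehat Q_n$ compares the Poisson QMLE (Ahmad and Francq (2016)) on each candidate segment with the estimators before and after it. Their Theorem 3.1 asserts that, in the absence of change, $\widehat Q_n$ converges to the squared diameter of a Brownian bridge. Apart from regularity conditions, it assumes stationarity, ergodicity and $\mathbb EY_0^p<\infty$ for some $p>4$. We ask how far this moment assumption can be lowered.

Let $\{Y_t,\ t\in\mathbb Z\}$ take values in $\mathbb N_0$, and let $\mathcal F_t=\sigma(Y_s,\ s\le t)$. Fix integers $q,r\ge1$, and set
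$$\mathcal X=\{0,\dots,r\}^q,\qquad X_t=(Y_{t-1}\wedge r,\dots,Y_{t-q}\wedge r).$$

**Class of clipped autoregressions.** For a known map $z:\mathcal X\to\mathbb R^d$,
$$\mathbb E(Y_t\mid\mathcal F_{t-1})=\lambda(X_t)\quad\text{for all }t\in\mathbb Z,\qquad \lambda(x)=\theta^{*\top}z(x).\tag{1.1}$$

This class contains INARCH models with clipped regressors, qualitative threshold means (Gouriéroux and Monfort (1992)), and models for sparse counts driven by the pattern of recent zeros. Two moments suffice for the asymptotic normality of the QMLE in (1.1). The test can need many more.

Firstly, we attach a depth $\kappa$ to the model. Under the regularity conditions of Section 2, we prove that the critical moment order is $p_\kappa=(1-2^{-1/(\kappa+1)})^{-1}$, and that the limit holds at $p_\kappa$ itself when it is finite. For clipped INARCH models whose conditional means stay below $r$, the assumption $p>4$ can be lowered to $p\ge2+\sqrt2$ and no further. For a sparse model with a pairwise interaction, it must be raised to $p\ge4.847\ldots$. With the tuning used by DK, the test can reject a true null hypothesis with probability tending to one, although all their assumptions hold.

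Secondly, we add a strong mixing rate $O(h^{-\nu})$ at lag $h$. Let $v_n$ be the shortest segment length scanned. For $2\le p<p_\kappa$, the limit holds throughout the resulting class exactly when $\max(v_n,\sqrt n)/n^{1/(1+\nu)}\to\infty$.

Statistics built from segmentwise estimators are also studied by Doukhan and Kengne (2015) and Diop and Kengne (2021b). Kirch and Reckruehm (2022) treat moving-window Wald statistics under strong invariance principles and a polynomial lower bound on the bandwidth. These works concern sufficient conditions. Exact moment conditions are known for Hölder-weighted partial sums of independent variables (Račkauskas and Suquet (2004a, 2004b)), and Giraudo (2016) treats martingales. There the moment requirement comes from the weight. The statistic $\widehat Q_n$ has no such weight, and its partial-sum analogue needs only two moments. To our knowledge, the thresholds $p_\kappa$ are new.

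Several tools are borrowed. Hiding a mean in a rare large value goes back to Bahadur and Savage (1956). Planting rare events on many scales is a classical source of counterexamples (for example, Herrndorf (1983)), and we keep these events apart by a thinning in the style of Matérn (1960). The traps of Section 3 adapt the end components of Markov decision processes (de Alfaro (1997)). Lemma 5.2 follows the dyadic method of the Hölderian literature.

Section 2 gives the assumptions and the estimator. Section 3 defines the depth and states the results. Section 4 computes the depth in examples, and Section 5 contains the proofs.

## 2 Assumptions and Poisson QMLE

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm.
- A *segment* is a set $T=T_{\ell,\ell'}=\{\ell,\dots,\ell'\}\subset T_{1,n}$, and $|T|$ is its length.
- Elements of $\mathcal X$ are *states*. A set of states *spans* if the corresponding vectors $z(x)$ span $\mathbb R^d$.
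- $\varepsilon_t=Y_t-\lambda(X_t)$.
- $\alpha(h)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal F_0$ and $B\in\sigma(Y_t,\ t\ge h)$.

Two assumptions are made on the model.

**(M1)** $\Theta\subset\mathbb R^d$ is compact, $\theta^*$ is an interior point, $\mathcal X$ spans, and $\theta^\top z(x)>0$ for all $\theta\in\Theta$ and $x\in\mathcal X$.

**(M2)** $\lambda(x)\notin\{1,\dots,r-1\}$ for all $x\in\mathcal X$.

Assumption (M2) is void when $r=1$. In general it excludes finitely many hyperplanes of parameters. Define
$$J=\mathbb E\Big[\frac{z(X_0)z(X_0)^\top}{\lambda(X_0)}\Big],\qquad I=\mathbb E\Big[\frac{\varepsilon_0^2\,z(X_0)z(X_0)^\top}{\lambda(X_0)^2}\Big].$$
For $p\ge2$, let $\mathcal P_p$ be the class of stationary ergodic solutions of (1.1) with $\mathbb EY_0^p<\infty$ and $I$ nonsingular. For $\nu>0$, let $\mathcal P_{p,\nu}$ be the subclass with $\alpha(h)=O(h^{-\nu})$.

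If $I$ is nonsingular, the states of positive probability span. Hence $J$ is nonsingular, and the identification conditions (A0) and (A2) of DK hold.

Let $\widehat z_t$ be $z(X_t)$ computed with zeros in place of $Y_0,Y_{-1},\dots$. The Poisson QMLE $\widehat\theta(T)$ is any measurable maximizer over $\Theta$ of
$$\widehat L(T,\theta)=\sum_{t\in T}\big(Y_t\log\theta^\top\widehat z_t-\theta^\top\widehat z_t\big).$$
The matrices $\widehat J(T)$ and $\widehat I(T)$ are the empirical versions of $J$ and $I$ on $T$, with $\widehat z_t$ and $\widehat\theta(T)$ plugged in. Put
$$\Delta(T)=|T|\big(\widehat\theta(T)-\theta^*\big),\qquad G(T)=\sum_{t\in T}\frac{\varepsilon_t\,z(X_t)}{\lambda(X_t)}.$$
The next proposition is of a standard kind. It shows that long segments cause no difficulty.

**Proposition 2.1.** *Assume (M1), and let $Y\in\mathcal P_2$.*

*(i) For every $\delta\in(0,1]$, $\ \max_{|T|\ge\delta n}\|\Delta(T)-J^{-1}G(T)\|=o_P(\sqrt n)$. In particular, $\widehat\theta(T_{1,n})$ is asymptotically normal.*

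*(ii) Along deterministic segments whose lengths tend to infinity, $\widehat J(T)\to J$ and $\widehat I(T)\to I$ in probability.*

## 3 Change-point test and asymptotic results

Let $u_n,v_n$ be positive integers with $u_n\to\infty$, $u_n=o(n)$ and $v_n=o(n)$. Let $\widehat\Sigma(u_n)$ be the average of $\widehat J\widehat I^{-1}\widehat J$ over the segments $T_{1,u_n}$, $T_{u_n+1,n-u_n}$ and $T_{n-u_n+1,n}$. An inverse that does not exist is replaced by $0$. The statistic of DK is
$$\widehat Q_n=\max\ C_{n,k_1,k_2}^\top\,\widehat\Sigma(u_n)\,C_{n,k_1,k_2},$$
$$C_{n,k_1,k_2}=\frac{k_2-k_1}{n^{3/2}}\Big[(n-k_2+k_1)\widehat\theta(T_{k_1+1,k_2})-k_1\widehat\theta(T_{1,k_1})-(n-k_2)\widehat\theta(T_{k_2+1,n})\Big].$$
The maximum is over the pairs $(k_1,k_2)$ for which all three segments have length at least $v_n$. The limit in question is
$$\widehat Q_n\ \xrightarrow{\ \mathcal D\ }\ Q:=\sup_{0\le\tau_1<\tau_2\le1}\|W_d(\tau_1)-W_d(\tau_2)\|^2,\tag{3.1}$$
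where $W_d$ is a $d$-dimensional Brownian bridge.

To define the depth, consider the directed graph on $\mathcal X$ with an edge $(x,j)$ from $x$ to $(j,x_1,\dots,x_{q-1})$ for each label $j\in\{0,\dots,r\}$. At time $t$, the process traverses the edge $(X_t,Y_t\wedge r)$.

- An edge $(x,j)$ is *low* if $j\le\lambda(x)$. It is *high* if $j>\lambda(x)$ or $j=r$.
- A *trap* is a nonempty strongly connected set of edges $E$ that contains a low edge out of each of its states.
- A state of a trap $E$ is *deficient* if $E$ contains no high edge out of it.
- A *chain of length $k$* is a sequence of traps $E_0\subseteq\dots\subseteq E_k$ such that $(x,r)\in E_{i+1}$ whenever $i<k$ and $x$ is deficient in $E_i$.

By (M2), all edges of a trap out of a deficient state $x$ have labels $j<\min(r,\lambda(x))$. A process can stay in the trap for a long time only by supplying the missing mean through rare large counts.

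**Definition.** The *depth* $\kappa$ is the least $k\ge0$ such that the states of $E_k$ span for every chain of length $k$. If there is no such $k$, then $\kappa=\infty$. Set
$$p_\kappa=\big(1-2^{-1/(\kappa+1)}\big)^{-1},\qquad p_\infty=\infty.$$

| $\kappa$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $p_\kappa$ | $2$ | $2+\sqrt2$ | $4.847\ldots$ | $6.285\ldots$ | $7.725\ldots$ |

We also need the trimming condition
$$\frac{\max(v_n,\sqrt n)}{n^{1/(1+\nu)}}\longrightarrow\infty,\tag{3.2}$$
which is automatic when $\nu>1$. The first theorem gives sufficient conditions. It does not require $v_n\to\infty$.

**Theorem 3.1.** *Assume (M1) and (M2). Then (3.1) holds in each of the following cases:*

*(i) $\kappa<\infty$ and $Y\in\mathcal P_{p_\kappa}$;*

*(ii) $Y\in\mathcal P_{2,\nu}$ and (3.2) holds.*

The second theorem shows that neither condition can be improved.

**Theorem 3.2.** *Assume (M1) and (M2), and let $2\le p<p_\kappa$.*

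*(i) For every sequence $v_n=o(n)$, there is a strongly mixing $Y\in\mathcal P_p$ such that $\widehat Q_n\to\infty$ in probability along a subsequence.*

*(ii) For every $\nu\in(0,1)$, there is $Y\in\mathcal P_{p,\nu}$ such that $\widehat Q_n\to\infty$ in probability whenever $v_n=o(n^{1/(1+\nu)})$.*

*(iii) If $\nu>0$ and (3.2) fails, then (3.1) fails for some $Y\in\mathcal P_{p,\nu}$.*

**Corollary 3.3.** *Assume (M1) and (M2), and let $p\ge2$. The limit (3.1) holds throughout $\mathcal P_p$ if and only if $p\ge p_\kappa$. It holds throughout $\mathcal P_{p,\nu}$ if and only if $p\ge p_\kappa$ or (3.2) holds.*

The exponent has a simple informal explanation. Let $\gamma=p/(p-1)$. By Hölder's inequality, the mean missing from $N$ observations can be carried by about $n(N/n)^\gamma$ large counts, and by no fewer. The same holds for the observations that follow those counts. After $\kappa$ steps, a segment of length $m$ may contain only $n(m/n)^{\gamma^\kappa}$ observations that are informative in some direction. One more step makes these observations as noisy as possible. The segment then contributes about $(m/n)^{2-\gamma^{\kappa+1}}$ to $\widehat Q_n$, and $\gamma^{\kappa+1}=2$ means $p=p_\kappa$.

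When $\kappa<\infty$, the failure is not caused by a lack of identifiability. For any stationary ergodic solution, the edges of positive probability form a trap without deficient states. Repeating this trap gives a chain of length $\kappa$, so its states span.

The lower bound concerns the statistic $\widehat Q_n$ and not every test. The score statistic
$$\max_T\ n^{-1}\big\|\widehat I(T_{1,n})^{-1/2}\,\partial_\theta\widehat L\big(T,\widehat\theta(T_{1,n})\big)\big\|^2$$
converges in distribution to $Q$ throughout $\mathcal P_2$, by the usual argument (see the end of Section 5.1).

## 4 Examples

**One parameter or several.** If $d=1$, every state spans, so $\kappa=0$. If $d\ge2$, the loop at the zero state is a trap that does not span. Thus every model satisfying (M1) and (M2) with $d\ge2$ needs a moment of order at least $2+\sqrt2$.

**Clipped INARCH($q$).** Let $\lambda(x)=\omega+\sum_{i=1}^q a_ix_i$, with all $q+1$ coefficients unknown. Assume (M1), (M2) and $\max_x\lambda(x)<r$. Then $\kappa=1$, so the critical order is $2+\sqrt2$ for all $q$ and $r$.

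To see this, let $E_0\subseteq E_1$ be a chain, and suppose that $g_0+\sum_ig_ix_i=0$ on the states of $E_1$ for some $g\ne0$. Let $i\ge1$ be the least index with $g_i\neq0$. Take two edges $(x,j),(x,j')\in E_1$ and continue each by $i-1$ edges of $E_1$. The resulting states have $i$-th coordinates $j$ and $j'$, and they agree in all later coordinates. Hence $j=j'$, and each state has exactly one outgoing edge in $E_1$. At a state $x$ of $E_0$, this edge is low, and it is not high because $\lambda(x)<r$. So $x$ is deficient in $E_0$, and $(x,r)$ is a second edge in $E_1$. This is a contradiction.

**Sparse counts with interactions.** Let $r=1$, let $\mathcal S$ be a family of subsets of $\{1,\dots,q\}$, and consider
$$\mathbb E(Y_t\mid\mathcal F_{t-1})=\sum_{S\in\mathcal S}\theta^*_S\prod_{i\in S}\mathbf 1\{Y_{t-i}>0\},$$
with (M1) and $\max_x\lambda(x)<1$. Then $\kappa=\max_{S\in\mathcal S}|S|$.

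Here the low edges are the edges $(x,0)$, so every trap contains the zero state. In any chain, $(x,1)\in E_{i+1}$ for every state $x$ of $E_i$. By induction, $E_i$ contains all states with at most $i$ ones. Conversely, taking for $E_i$ all edges between such states gives a chain.

If $i<\max|S|$, one of the monomials vanishes on these states. If $i\ge\max|S|$, they include the indicator vectors of the members of $\mathcal S$, on which the monomials form a unitriangular matrix. This proves the formula for $\kappa$.

**Corollary 4.1.** *For every $p\in(4,\infty)$, there are a model and a strongly mixing null process with $\mathbb EY_0^p<\infty$ that satisfy all hypotheses of Theorem 3.1 of DK, and for which $\widehat Q_n\to\infty$ in probability whenever $v_n=O(\sqrt n)$.*

**Proof.** Choose $q$ with $p_q>p$. Take
$$f_\theta(y)=\theta_1+\theta_2\prod_{i=1}^q\mathbf 1\{y_i>0\},\qquad\Theta=\Big[\frac14,\frac12\Big]\times\Big[0,\frac1{4q}\Big],$$
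and any interior $\theta^*$. Then $1/4\le f_\theta\le3/4$. On integer sequences, the Lipschitz coefficients of $f_\theta$ sum to at most $1/4$. Those of its derivatives are finite, and all coefficients vanish beyond lag $q$. So the contraction and decay assumptions of DK hold. The depth is $q$, and Theorem 3.2(ii) applies with $\nu=1/2$. ∎

This covers the choices $v_n=[(\log n)^2]$ and $v_n=[(\log n)^{5/2}]$ used by DK. The gap in their proof is that the bounds in their display (6.6), obtained for one pair $(k_1,k_2)$ at a time, are used uniformly over all pairs. Our counterexamples have long episodes of high dispersion. Our theorems do not cover the unclipped Poisson and negative binomial models that DK simulate.

## 5 Proofs of the main results

Below, $c$ and $C$ are positive constants that may change from line to line, and $\gamma=p/(p-1)$. For a segment $T$, put
$$N_x=N_x(T)=\sum_{t\in T}\mathbf 1\{X_t=x\},\qquad S_x=S_x(T)=\sum_{t\in T}\varepsilon_t\mathbf 1\{X_t=x\}.$$
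With $T=T_{k_1+1,k_2}$, the definition of $C_{n,k_1,k_2}$ gives
$$\sqrt n\,C_{n,k_1,k_2}=\Big(1-\frac{|T|}n\Big)\Delta(T)-\frac{|T|}n\big(\Delta(T_{1,k_1})+\Delta(T_{k_2+1,n})\big).\tag{5.1}$$

We use two classical results. The first is the invariance principle: the normalized partial sums of a stationary ergodic square integrable martingale difference sequence converge weakly to a Brownian motion with the same covariance (Billingsley (1968), Theorem 23.1, in vector form). The second is the Burkholder–Rosenthal inequality (Burkholder (1973)): for martingale differences $d_t$ and $\beta\ge2$,
$$\mathbb E\max_l\Big|\sum_{t\le l}d_t\Big|^\beta\le C_\beta\,\mathbb E\Big[\Big(\sum_t\mathbb E(d_t^2\mid\mathcal F_{t-1})\Big)^{\beta/2}+\sum_t|d_t|^\beta\Big].\tag{5.2}$$

### 5.1 Proof of Proposition 2.1

Write $h=\theta-\theta^*$ and $h_x=h^\top z(x)$. If $\widehat z_t$ is replaced by $z(X_t)$, then $\widehat L(T,\theta)-\widehat L(T,\theta^*)$ becomes
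$$\sum_x\Big\{S_x\log\Big(1+\frac{h_x}{\lambda(x)}\Big)-N_x\Big[h_x-\lambda(x)\log\Big(1+\frac{h_x}{\lambda(x)}\Big)\Big]\Big\}.$$
The replacement affects only $t\le q$, and all means lie in a compact subinterval of $(0,\infty)$. So, with $\zeta=C\sum_{t=1}^q(1+Y_t)$,
$$\widehat L(T,\theta)-\widehat L(T,\theta^*)\le C\sum_x|S_x||h_x|-c\sum_xN_xh_x^2+\zeta\|h\|,\tag{5.3}$$
$$\Big\|\partial_\theta\widehat L(T,\theta)-\sum_x\frac{S_x-N_xh_x}{\lambda(x)+h_x}\,z(x)\Big\|\le\zeta.\tag{5.4}$$

**Lemma 5.1.** *Let $R,c_1>0$ and $a\ge0$. Suppose that the states with $N_x\ge c_1R$ span, and that $|S_x|\le a\sqrt{(N_x\vee R)/R}$ for all $x$. Then*
$$\|\widehat\theta(T)-\theta^*\|\le C(a+\zeta)/R,$$
*where $C$ depends only on the model and $c_1$.*

**Proof.** Take $\theta=\widehat\theta(T)$ and $H=\sum_x(N_x\vee R)h_x^2$. There are finitely many spanning sets, so $\sum_xN_xh_x^2\ge cR\|h\|^2$. It follows that $\sum_xN_xh_x^2\ge cH$ and $\|h\|\le C\sqrt{H/R}$. The left side of (5.3) is nonnegative, so $H\le C(a+\zeta)\sqrt{H/R}$. The claim follows. ∎

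The ergodic theorem and Doob's inequality give
$$\max_T\big|N_x(T)-|T|\,\mathbb P(X_0=x)\big|=o_P(n),\qquad\max_T|S_x(T)|=O_P(\sqrt n).\tag{5.5}$$
Lemma 5.1 with $R=|T|$ gives $\widehat\theta(T)-\theta^*=O_P(n^{-1/2})$ uniformly over $|T|\ge\delta n$. With probability tending to one, all these estimators are therefore interior points. Then (5.4) and (5.5) yield $G(T)-(J+o_P(1))\Delta(T)=O_P(1)$ uniformly, which proves (i).

On the segments in (ii), the averages of $Y_t^i\mathbf 1\{X_t=x\}$, $i=0,1,2$, converge in probability by stationarity and ergodicity. Lemma 5.1 gives $\widehat\theta(T)\to\theta^*$. Up to $q$ negligible terms, $\widehat J(T)$ and $\widehat I(T)$ are continuous functions of these quantities. This proves (ii). ∎

The same expansions give, uniformly over all segments,
$$\partial_\theta\widehat L\big(T,\widehat\theta(T_{1,n})\big)=G(T)-\frac{|T|}nG(T_{1,n})+o_P(\sqrt n).$$
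With the invariance principle, this proves the remark on the score statistic.

### 5.2 Proof of Theorem 3.1

It suffices to show that, for every $\eta\in(0,1)$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \mathbb P\Big(\max_{v_n\le|T|\le\delta n}\|\Delta(T)\|>\eta\sqrt n\Big)=0.\tag{5.6}$$
Indeed, $G$ satisfies the analogue of (5.6) by tightness in the invariance principle. Proposition 2.1(i) then extends to all $|T|\ge v_n$, and (5.1) gives
$$C_{n,k_1,k_2}=n^{-1/2}J^{-1}\Big(G(T)-\frac{|T|}nG(T_{1,n})\Big)+o_P(1)$$
uniformly. We have $\widehat\Sigma(u_n)\to JI^{-1}J$ in probability and $v_n=o(n)$. The invariance principle and the continuity of $W_d$ now give (3.1).

Set $\tau=\eta/(1+\operatorname{diam}\Theta)$. If $|T|<\tau\sqrt n$, then $\|\Delta(T)\|\le\eta\sqrt n$. So only segments with $|T|\ge\tau\sqrt n$ matter in (5.6).

The next lemma bounds $S_x$ in terms of the number of visits to $x$. Let
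$$\psi(N)=\sqrt{N\,(n/N)^{1/(p-1)}}.$$
For $p\ge2$, the function $\psi$ is nondecreasing, $\psi(N)/\sqrt N$ is decreasing, and $\psi(n^{1/p})=n^{1/p}$.

**Lemma 5.2.** *Let $p\ge2$, $Y\in\mathcal P_p$ and $\eta_1,\tau_1>0$. Let $\Omega_n(\delta)$ be the event that $|S_x(T)|\le\eta_1\psi(N)$ for all $x$, all $T$, and all real $N\in[\tau_1n^{1/p},\delta n]$ with $N_x(T)\le N$. Then $\lim_{\delta\to0}\liminf_n\mathbb P(\Omega_n(\delta))=1$.*

**Proof.** Put $Z_t=\mathbb E(Y_t^p\mid\mathcal F_{t-1})$. Since $Y_t\ge0$ has a bounded conditional mean, Hölder's inequality gives
$$\mathbb E(Y_t^2\mid\mathcal F_{t-1})\le\lambda(X_t)^{\frac{p-2}{p-1}}Z_t^{\frac1{p-1}}\le CZ_t^{\frac1{p-1}}.\tag{5.7}$$
Fix $x$ and a scale $N=n/K\in[\tau_1n^{1/p},2\delta n]$, where $K$ is a power of $2$. Put $y=\eta_1\psi(N)/5$. Divide the visits to $x$ into the blocks
$$B_i=\{t\in T_{1,n}:\ X_t=x,\ (i-1)N<N_x(T_{1,t})\le iN\}.$$
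Their indicators are predictable, and $|B_i|\le2N$ for large $n$.

A run of at most $N$ consecutive visits meets at most two blocks. So if all partial sums of $\varepsilon_t$ within blocks are at most $y$ in modulus, then $|S_x(T)|\le3y$ whenever $N_x(T)\le N$. Also $3y\le\eta_1\psi(N')$ for $N'\in[N/2,N]$. It therefore suffices to control these partial sums at every such scale.

Split $\varepsilon_t$ into the conditionally centred versions of
$$Y_t\mathbf 1\{Y_t>y\},\qquad Y_t\mathbf 1\{Y_t\le y,\ Z_t>K\},\qquad Y_t\mathbf 1\{Y_t\le y,\ Z_t\le K\}.$$
Apply Doob's maximal inequality with exponent $1$ to the first part and exponent $2$ to the second. Apply (5.2) with $\beta=4(p-1)$ to the third. For that part, (5.7) and Hölder's inequality bound the variance term in (5.2) by $CN^{\beta/2-1}\sum_{t\in B_i}Z_t^2\mathbf 1\{Z_t\le K\}$.

Now sum over the blocks, and use that $y^2$ is a constant multiple of $NK^{1/(p-1)}$. The probability that some partial sum exceeds $y$ in modulus is at most
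$$Cn\,\mathbb E\min\Big\{\frac{Y_0}y,\Big(\frac{Y_0}y\Big)^\beta\Big\}+CK\,\mathbb E\min\Big\{\Big(\frac{Z_0}K\Big)^{\frac1{p-1}},\Big(\frac{Z_0}K\Big)^2\Big\}.\tag{5.8}$$
Since $1<p<\beta$, dominated convergence shows that the first term is $ny^{-p}\,o(1)$ as $y\to\infty$.

Suppose $p>2$. The values of $y$ form a geometric progression bounded below by $cn^{1/p}$, so the first terms sum to $o(1)$. For the second terms, sum separately over $K<Z_0$ and $K\ge Z_0$. The two geometric series show that their sum over all powers of $2$ is at most $C\,\mathbb EZ_0$. Only the tail $K\ge1/(2\delta)$ occurs, and it vanishes as $\delta\to0$.

If $p=2$, then $\psi\equiv\sqrt n$, so only the largest scale is needed. At that scale, (5.8) vanishes as $n\to\infty$ and then $\delta\to0$. ∎

The depth enters through the following deterministic lemma.

**Lemma 5.3.** *Let $\kappa<\infty$, $p\ge2$ and $A>0$. There is $c_1>0$ with the following property. Take any $n$, any sequence of counts and any segment $T$, and put $R=n(|T|/n)^{\gamma^\kappa}$. If*
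$$R\ge1/c_1,\qquad\sum_{t\in T}Y_t^p\le An,\qquad|S_x|\le c_1(N_x\vee R)\quad\text{for all }x,$$
*then the states with $N_x\ge c_1R$ span.*

**Proof.** Otherwise there is a sequence of counterexamples with $c_1\to0$. For $0\le i\le\kappa$, put $R_i=n(|T|/n)^{\gamma^i}$. Then $|T|=R_0\ge\dots\ge R_\kappa=R\to\infty$.

Let $N(e)$ be the number of traversals of the edge $e$ during $T$. Pass to a subsequence along which every ratio $N(e)/R_i$ converges in $[0,\infty]$. Let $F_i$ be the set of edges with a positive limit. Then $\emptyset\ne F_0\subseteq\dots\subseteq F_\kappa$.

Every edge $e\in F_i$ lies on a cycle of $F_i$. Indeed, let $V$ be the set of states reachable in $F_i$ from the endpoint of $e$. The path leaves $V$ only $o(R_i)$ times. The numbers of entries and exits differ by at most one, so it enters $V$ only $o(R_i)$ times. Hence $e$ starts in $V$.

The connected components of $F_i$ are therefore strongly connected. Fix an edge of $F_0$, and let $E_i$ be its component in $F_i$. We show that $E_0\subseteq\dots\subseteq E_\kappa$ is a chain.

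Let $x$ be a state of $E_i$. Then $N_x\ge cR_i$. So all but $o(N_x)$ visits to $x$ use an edge of $E_i$, and
$$\sum_{t\in T:\,X_t=x}Y_t=(\lambda(x)+o(1))N_x.\tag{5.9}$$
If $E_i$ had no low edge out of $x$, this sum would be at least $(\lfloor\lambda(x)\rfloor+1-o(1))N_x$. This contradicts (5.9), so $E_i$ is a trap.

Suppose that $i<\kappa$ and that $x$ is deficient in $E_i$. The counts below $r$ contribute at most $(\lambda(x)-c)N_x$ to (5.9). By Hölder's inequality,
$$cR_i\le\sum_{t\in T:\,X_t=x,\,Y_t\ge r}Y_t\le N(x,r)^{1/\gamma}(An)^{1/p}.$$
Hence $N(x,r)\ge cn(R_i/n)^\gamma=cR_{i+1}$, and so $(x,r)\in E_{i+1}$.

We have obtained a chain of length $\kappa$. The states of $E_\kappa$ therefore span, and eventually they all satisfy $N_x\ge cR\ge c_1R$. This is a contradiction. ∎

**Proof of (i).** Take $p=p_\kappa$, so that $\gamma^{\kappa+1}=2$. For a segment of length $m\in[\tau\sqrt n,\delta n]$, the number $R=n(m/n)^{2/\gamma}$ of Lemma 5.3 satisfies
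$$\tau^2n^{1/p}\le R\le m,\qquad\frac{\psi(R)}R=\frac{\sqrt n}m\le\frac1\tau.\tag{5.10}$$
Let $A=\mathbb EY_0^p+1$. With probability tending to one, $\sum_{t=1}^nY_t^p\le An$. Take $c_1$ from Lemma 5.3, and apply Lemma 5.2 with $\tau_1=\tau^2$ and $\eta_1\le c_1\tau$. On $\Omega_n(\delta)$, all these segments satisfy
$$|S_x|\le\eta_1\psi(N_x\vee R)\le\eta_1\psi(R)\sqrt{(N_x\vee R)/R}\le c_1(N_x\vee R).$$
Lemma 5.3 supplies the spanning condition of Lemma 5.1, which we apply with $a=\eta_1\psi(R)$. Since $a\ge cn^{1/p}$, with probability tending to one we have $\zeta\le a$ for all these segments. By (5.10),
$$\|\Delta(T)\|\le2C\eta_1m\,\psi(R)/R=2C\eta_1\sqrt n.$$
The constant $C$ does not depend on $\eta_1$. Taking $\eta_1$ small proves (5.6). ∎

For (ii), and again in Section 5.3, we need a simple bound for mixing indicators.

**Lemma 5.4.** *Let $(\xi_t)$ be a stationary $\{0,1\}$-valued sequence with mean $\mu>0$ and strong mixing coefficients $O(h^{-\nu})$, where $0<\nu\le3/2$. Then $\mathbb P(\xi_1+\dots+\xi_m<\mu m/8)=O(m^{-\nu})$.*

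**Proof.** Let $l=\lfloor m/3\rfloor$. For large $m$, the event forces both the first $l$ terms and the last $l$ terms to have sum below $\mu l/2$. The covariances are bounded by the mixing coefficients. By Chebyshev's inequality, each of the two events has probability $O(m^{-\min(\nu,1)}\log m)$. Their joint probability is at most the square of this bound plus $O(l^{-\nu})$. Finally, $2\min(\nu,1)>\nu$. ∎

**Proof of (ii).** We may replace $\nu$ by $\min(\nu,3/2)$, because (3.2) is automatic for $\nu>1$. Put $w_n=\max(v_n,\sqrt n)$, and cut $T_{1,n}$ into blocks of length $m=\lceil\tau w_n/4\rceil$.

By Lemma 5.4, outside an event of probability $O(nm^{-1-\nu})=o(1)$, every complete block contains at least $m\,\mathbb P(X_0=x)/8$ visits to each state $x$. For large $n$, every segment with $|T|\ge\tau w_n$ then has $N_x\ge|T|\,\mathbb P(X_0=x)/24$.

Lemma 5.1 with $R=|T|$ gives $\|\Delta(T)\|\le C(\max_x|S_x|+\zeta)$. Lemma 5.2 with $p=2$ now yields (5.6). ∎

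### 5.3 Proof of Theorem 3.2

Since $2\le p<p_\kappa$, there is a finite $k$ with $1\le k\le\kappa$ and
$$b:=\gamma^{k+1}>2.$$
Since $k-1<\kappa$, there is a chain $E_0\subseteq\dots\subseteq E_{k-1}$ whose states do not span. Choose a unit vector $g$ orthogonal to $z(x)$ for all these states. The set $D=\{x:g^\top z(x)\ne0\}$ is nonempty by (M1). Let $E_k$ be the set of all edges. It is a trap without deficient states.

We first construct a single episode on which the QMLE is inaccurate. Its parameters are an integer $m$ and a real $K\ge1$ with $K^{b-1}\le m$. Put
$$R_i=mK^{1-\gamma^i}\quad(0\le i\le k+1),\qquad M_i=R_i/R_{i+1}\quad(0\le i\le k).$$
Then
$$m=R_0\ge\dots\ge R_{k+1}\ge1,\qquad R_iM_i^{p-1}=mK,\qquad\frac{M_k}{R_k}=\frac{K^{b-1}}m\le1.\tag{5.11}$$
Let $\overline M_i=\lceil(r+2\max_x\lambda(x))M_i\rceil$. For each state $x$ of $E_i$, define a law $P_{i,x}$ on $\mathbb N_0$ with mean $\lambda(x)$, as follows.

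- *If $x$ is not deficient in $E_i$*, fix a finitely supported law, independent of $(m,K)$, whose clipped values are exactly the labels of the edges of $E_i$ out of $x$. Such a law exists. When $\lambda(x)<r$, (M2) shows that there are labels strictly on both sides of $\lambda(x)$. When $\lambda(x)\ge r$, the label $r$ is present, and the mean can be adjusted with values at least $r$.
- *If $x$ is deficient in $E_i$*, mix the uniform law on these labels with a *large atom* at $\overline M_i$. All labels are below $\lambda(x)$, and the required mass of the atom is at most $\lambda(x)/\overline M_i\le1/(2M_i)$.

In both cases, each edge of $E_i$ out of $x$ has probability at least some $c_0>0$ that does not depend on $(m,K)$. We call $P_{k,x}$ the *regular law*. An episode starts from an arbitrary state and has two phases.

*Sparse phase ($m$ steps).* We keep a mode $i\in\{0,\dots,k\}$, initially $k$, such that the current state $x$ is a state of $E_i$. The count is drawn from $P_{i,x}$. If the large atom is drawn, the mode becomes $i+1$; this is allowed because $(x,r)\in E_{i+1}$. Otherwise, the mode drops to $i-1$ if $i\ge1$ and the new state is a state of $E_{i-1}$. In the remaining case it stays at $i$.

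*Noisy phase ($\lceil R_k\rceil+q$ steps).* The count is drawn from the equal mixture of the regular law and the law on $\{0,\overline M_k\}$ with mean $\lambda(x)$.

The length of an episode lies between $m$ and $(q+2)m$.

**Lemma 5.5.** *Let an episode occupy a segment $T$ that starts after time $q$. Uniformly in $(m,K)$ and in the initial state,*
$$\mathbb E\sum_{t\in T}Y_t^p\le CmK.$$
*Moreover, with probability at least $c$, every maximizer $\widehat\theta(T)$ satisfies $\|\Delta(T)\|^2\ge c\,mK^{b-1}$.*

**Proof.** Let $n_i$ be the expected number of steps of the sparse phase spent in modes at least $i$. By strong connectivity, mode $0$ is reached from any mode and state within $k|\mathcal X|$ steps with probability at least $c$. So, for $i\ge1$, each sojourn in modes at least $i$ has conditional expected length at most $C$.

Every such sojourn after the first is started by a large atom drawn in mode $i-1$. Therefore
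$$n_i\le C(1+n_{i-1}/M_{i-1}).$$
As $n_0=m$, induction gives $n_i\le CR_i$. The conditional $p$-th moment is at most $CM_i^{p-1}$ in mode $i$, and at most $CM_k^{p-1}$ in the noisy phase. The moment bound follows from (5.11).

The set $D$ is visited only in mode $k$ or in the noisy phase. Hence
$$\Gamma:=\sum_{t\in T}Y_t\mathbf 1\{X_t\in D\}\quad\text{satisfies}\quad\mathbb E\Gamma\le CR_k.$$

Condition on the sparse phase, and write $g^\top G(T)=a+V$, where $a$ is now fixed and $V$ is the martingale sum over the noisy phase. During that phase, the conditional variance of $Y_t$ lies between $cM_k$ and $CM_k$. After its first $q$ steps, $X_t\in D$ with probability at least $c$. Thus $\mathbb EV^2\ge cR_kM_k$. By (5.2) and $M_k\le R_k$,
$$\mathbb EV^4\le C\big((R_kM_k)^2+R_kM_k^3\big)\le C(R_kM_k)^2.$$
Since $\mathbb E(a+V)^2=a^2+\mathbb EV^2$, we obtain $\mathbb E(a+V)^4\le C(\mathbb E(a+V)^2)^2$, uniformly in $a$.

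Apply the Paley–Zygmund inequality to $(a+V)^2$, remove the conditioning, and apply Markov's inequality to $\Gamma$. With probability at least $c$,
$$|g^\top G(T)|\ge c\sqrt{R_kM_k}\qquad\text{and}\qquad\Gamma\le CR_k.\tag{5.12}$$
If $\widehat\theta=\widehat\theta(T)$ is an interior point, its score vanishes. Hence
$$|g^\top G(T)|=\Big|\sum_{t\in T}Y_t\Big(\frac1{\lambda(X_t)}-\frac1{\widehat\theta^\top z(X_t)}\Big)g^\top z(X_t)\Big|\le C\,\Gamma\,\|\widehat\theta-\theta^*\|.$$
On (5.12), this gives $\|\widehat\theta-\theta^*\|^2\ge cM_k/R_k=cK^{b-1}/m$. If $\widehat\theta$ is a boundary point, the same bound holds because $K^{b-1}/m\le1$. Multiply by $|T|^2\ge m^2$. ∎

We now insert episodes into a stationary process.

**Lemma 5.6.** *Let $(m_j,K_j)_{j\ge1}$ be episode parameters with $m_j\to\infty$. Let $\pi_j>0$ satisfy*
$$\sum_j\pi_jm_jK_j\le1/(4q+4).\tag{5.13}$$
*There is a strongly mixing $Y\in\mathcal P_p$ with the following properties.*

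*(a) If $\sum_{j:\,m_j>h}\pi_jm_j=O(h^{-\nu})$ with $0<\nu\le1$, then $Y\in\mathcal P_{p,\nu}$.*

*(b) Along any sequence of sample sizes, let $j=j(n)\to\infty$ satisfy $v_n\le m_j=o(n)$, and put $y_n=m_jK_j^{b-1}/n$. If $n\pi_j\to\infty$ and $y_n\to\infty$, then $\widehat Q_n\to\infty$ in probability. If $n\pi_j\le1$ and $y_n\ge1$, then*
$$\mathbb P(\widehat Q_n\ge cy_n)\ge cn\pi_j-o(1),$$
*where $c$ does not depend on the choice of $j(n)$.*

**Proof.** *Construction.* Let $\ell_j$ be the length of an episode of type $j$. Independently at each $s\in\mathbb Z$, propose an episode of type $j$ on $[s,s+\ell_j)$ with probability $\pi_j$, and propose nothing with the remaining probability. Retain a proposal if it meets no other proposal that is at least as long. The retained intervals are disjoint. Let $\mathcal E_t$ record the type and age of the retained interval covering $t$, if there is one.

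Let $(U_t)$ be independent uniform variables, independent of the proposals. Generate $Y_t$ from $U_t$ by quantile transformation. Use the episode rules on the retained intervals, and the regular law elsewhere.

To define this recursion on all of $\mathbb Z$, call $t$ a *reset* if each $s\in[t-q,t)$ lies outside the retained intervals and has $U_s\le c_0$. At a reset, $X_t=0$ whatever happened earlier. By (5.13), any $q+1$ consecutive times avoid all proposals with probability at least $1/2$. So resets have positive probability, and by ergodicity they occur arbitrarily far in the past.

Starting from any earlier reset gives the same value of $Y_t$. Thus $Y$ is a shift-equivariant function of an i.i.d. sequence, and is stationary and ergodic.

*Membership of $\mathcal P_p$.* Given all proposals and $(U_s)_{s<t}$, the mean of $Y_t$ is $\lambda(X_t)$. This implies (1.1). By stationarity and Lemma 5.5,
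$$\mathbb EY_0^p\le C+\sum_j\mathbb E\Big[\mathbf 1\{\text{a retained episode of type }j\text{ starts at }0\}\sum_{t=0}^{\ell_j-1}Y_t^p\Big]\le C+C\sum_j\pi_jm_jK_j<\infty.$$
Each state occurs with positive probability at a time when the regular law is used. That law has positive variance, so $I$ is nonsingular.

*Mixing.* Suppose that no proposal longer than $h/4$ covers any of the times $0$, $\lfloor h/2\rfloor$ and $h$. Then $(\mathcal E_t)_{t\le0}$ is unchanged if we delete the proposals starting after $\lfloor h/2\rfloor$. Likewise, $(\mathcal E_t)_{t\ge h}$ is unchanged if we delete the other proposals. The two modified sequences are independent. So the strong mixing coefficients of $(\mathcal E_t,U_t)$ satisfy
$$\alpha_0(h)\le C\sum_{j:\,\ell_j>h/4}\pi_j\ell_j.$$
The sequence $(Y_t)_{t\le0}$ is determined by $(\mathcal E_t,U_t)_{t\le0}$. If a reset occurs in $[h/2+q,h]$, then $(Y_t)_{t\ge h}$ is determined by $(\mathcal E_t,U_t)_{t\ge h/2}$. Hence
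$$\alpha(h)\le\alpha_0(\lfloor h/2\rfloor)+2\,\mathbb P(\text{no reset in }[h/2+q,h])\longrightarrow0.$$
Lemma 5.4, applied to the reset indicators, proves (a).

*The statistic.* The number of proposals of type $j$ starting in $(n/4+1,n/2]$ is binomial, with mean asymptotic to $n\pi_j/4$. Each is discarded with conditional probability at most $2\sum_{i:\,\ell_i\ge\ell_j}\pi_i\ell_i=o(1)$. If $n\pi_j\to\infty$, the number retained therefore tends to infinity in probability. If $n\pi_j\le1$, at least one is retained with probability at least $cn\pi_j-o(1)$.

Given the proposals and the past, each retained episode satisfies (5.12) with probability at least $c$. So at least one of them satisfies (5.12), with probability tending to one in the first case and at least $cn\pi_j-o(1)$ in the second.

For large $n$, the segment $T$ of such an episode is scanned by $\widehat Q_n$. Its two outer segments have length at least $n/4$. By Proposition 2.1 and (5.5), their values of $\Delta$ are uniformly $O_P(\sqrt n)$. Also $|T|=o(n)$, and $\widehat\Sigma(u_n)$ has a positive definite limit. Thus (5.1) and Lemma 5.5 give $\widehat Q_n^{1/2}\ge c\,y_n^{1/2}-o_P(1)$ on this event. This proves (b). ∎

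It remains to choose the parameters. In each case, $c_2\in(0,1]$ is taken small enough for (5.13).

**Proof of (i).** Fix $a\in(1/(b-1),1)$. Choose an increasing sequence $(n_j)$ such that
$$m_j=\big\lceil\max\big(v_{n_j},n_j^{1-1/b}\big)\big\rceil\quad\text{satisfies}\quad\rho_j:=n_j/m_j\ge2^j.$$
Put $K_j=\rho_j^a$ and $\pi_j=c_2\rho_j^{(1-a)/2}/n_j$. Then $K_j^{b-1}\le n_j^{1-1/b}\le m_j$, and $\pi_jm_jK_j=c_2\rho_j^{-(1-a)/2}$ is summable. Moreover, $n_j\pi_j\to\infty$ and $y_{n_j}=\rho_j^{a(b-1)-1}\to\infty$. Apply Lemma 5.6(b). ∎

**Proof of (ii).** Since $b>2$ and $\nu<1$, we can choose $a$ with $\nu/(b-1)<a<\min\{\nu,1/(b-1)\}$. Put
$$m_j=2^j,\qquad K_j=m_j^a,\qquad\pi_j=c_2m_j^{-1-\nu}.\tag{5.14}$$
Then $K_j^{b-1}\le m_j$, and $\pi_jm_jK_j=c_2m_j^{a-\nu}$ is summable. Lemma 5.6(a) gives $Y\in\mathcal P_{p,\nu}$. With $\sigma_n=m_{j(n)}n^{-1/(1+\nu)}$, we have
$$n\pi_j=c_2\sigma_n^{-1-\nu},\qquad y_n=\sigma_n^{1+\nu}\,m_j^{a(b-1)-\nu}.\tag{5.15}$$
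If $v_n=o(n^{1/(1+\nu)})$, choose $j(n)$ so that $m_j\ge v_n$, $\sigma_n\to0$ and $\sigma_n\ge1/\log n$. Both quantities in (5.15) tend to infinity, and Lemma 5.6(b) applies. ∎

**Proof of (iii).** There is $\sigma_0\ge1$ such that $\max(v_n,\sqrt n)\le\sigma_0n^{1/(1+\nu)}$ along a subsequence. In particular, $\nu\le1$. Use (5.14) with $a=\nu/(b-1)$. Again $a<\nu$ and $K_j^{b-1}\le m_j$, so $Y\in\mathcal P_{p,\nu}$.

Fix $\sigma\ge\sigma_0$, and choose $j(n)$ with $\sigma\le\sigma_n<2\sigma$. By (5.15) and Lemma 5.6(b), along the subsequence,
$$\liminf\ \mathbb P\big(\widehat Q_n\ge c\sigma^{1+\nu}\big)\ge c\sigma^{-1-\nu},$$
with $c$ independent of $\sigma$. If (3.1) held, the portmanteau theorem would give $\mathbb P(Q\ge y)\ge c/y$ for all large $y$. This is impossible because $\mathbb EQ<\infty$. ∎
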